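# Necessary Conditions of Arbitrary Order for Smooth Control Systems: From Relaxed to Ordinary Controls without Normality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system is considered which is $C^m$ in the state, $1\le m\le\infty$, measurable in time, and has compact control sets. The map from relaxed controls to trajectories is approximated, together with its derivatives, by a $C^m$ map whose values are ordinary trajectories and whose variations at a prescribed ordinary control are unchanged. Hence, every necessary condition on the variations which is valid for relaxed problems defined by maps of this smoothness class is valid for ordinary minimizers, without normality or convexity. Within the same class, the variations which guarantee approximation by feasible ordinary controls are characterized. For $C^\infty$ endpoint problems with a fixed control set, under analyticity or a Lie rank condition, a strong local minimizer is shown to become a relaxed one after a change in the data which vanishes to infinite order along it.

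**Key Words.** Optimal control, higher-order necessary conditions, relaxed controls, normality condition, infimum gap.

## 1. Introduction

Necessary conditions of second and higher order are most easily derived for relaxed controls, which form a convex set on which the trajectory depends smoothly. When equality constraints are present, however, an optimal ordinary control need not be optimal among relaxed controls, even locally. This is the one place where Gilbert and Bernstein (Ref. 1) did not dispense with normality. They removed it from Warga's relaxed accessory problem (Ref. 2), but their corresponding results for ordinary controls (Theorems 6.3 and 6.4 of Ref. 1) require either convex velocity sets or normality of all multipliers. Such assumptions are not always removable. For nonsmooth differential inclusions, Vinter (Ref. 3) showed that the Hamiltonian inclusion, which holds at $W^{1,1}$ local minimizers under convexity or normality, can fail without them.

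For smooth systems, the assumptions have been removed one necessary condition at a time. Warga did this for the minimum principle and for certain conditions of second and higher order (Refs. 4–6). Avakov and Magaril-Il'yaev obtained further second-order results (Ref. 7). A parallel literature seeks conditions under which the ordinary and extended infima agree. Normality is one such condition (Refs. 4 and 8–10), and higher-order forms of it have recently been found for impulsive extensions (Ref. 11).

The usual link between the two classes of controls is a chattering approximation. Its error is uniformly small and continuous in parameters (Refs. 4, 8, 12), or has a small Lipschitz constant (Ref. 13). It therefore transfers only those conditions whose proofs tolerate such errors.

Our objective is to treat all orders at once. The basic result, Theorem 3.1, is a relaxation theorem with derivatives. It replaces the relaxed trajectory map by an equally smooth map whose values are ordinary trajectories. The two maps are close in any prescribed finite number of derivatives, and all their variations agree at the reference control. The control set may be finite, and no regularity in time is needed.

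There are two main consequences. First, an ordinary minimizer is a relaxed minimizer for a problem with the same variations (Theorem 3.2). The cost and the constraints may be arbitrary functions of the trajectory. Second, the variations at a nonordinary relaxed control force it to be a limit of feasible ordinary controls if and only if they force it to be a limit of other feasible relaxed controls (Theorem 3.3). This is an exact replacement for normality as a criterion for the absence of a gap. Both statements refer to a class of smooth maps defined in Section 2. Example 3.2 shows that control of the second derivatives gives more than control of the first.

The results are stated in Section 3. Section 4 contains an abstract approximation theorem, from which they are deduced in Section 5. The use of successive corrections with ever faster oscillations is borrowed from convex integration (Ref. 14), where approximation with parameter derivatives is known for smooth data and connected manifolds of control values. Here, the corrections form a martingale.

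The modified map in Theorem 3.2 need not come from a differential equation. Section 6 gives a version in which it does, for strong local minimizers of $C^\infty$ endpoint problems with a fixed control set. That version requires analyticity or a Lie rank condition.

## 2. Statement of the Optimal Control Problem

Let $T=[t_1,t_2]$, let $(U,d)$ be a compact metric space, and let $\hat U(\cdot)$ be a measurable map from $T$ to the nonempty closed subsets of $U$. An *ordinary control* is a measurable selection of $\hat U(\cdot)$.

Let $\mathcal N$ be the space of essentially bounded, weakly measurable functions $\nu$ from $T$ to the signed Radon measures on $U$, such that $\nu(t)$ is concentrated on $\hat U(t)$. Its norm $\|\nu\|$ is the essential supremum of the total variation. Under the pairing
$$\langle\nu,\varphi\rangle=\int_T\int_U\varphi(t,u)\,\nu(t)(du)\,dt,$$
$\mathcal N$ is a subspace of the dual of $L_1(T,C(U))$; see Ref. 4, Chapter IV. It is weak-star closed, being the annihilator of the functions $\varphi(t,u)\,d(u,\hat U(t))$. The *relaxed controls* are the elements of $\mathcal N$ whose values are probability measures. They form a convex set $\mathcal S$. Define
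$$\mathcal E=\mathbb R^n\times\mathcal N,\qquad \mathcal R=\mathbb R^n\times\mathcal S,\qquad \mathcal O=\{(\xi,\delta_{u(\cdot)}):\xi\in\mathbb R^n,\ u(\cdot)\text{ ordinary}\}.$$

Fix a dense sequence $\varphi_k$ in the unit ball of $L_1(T,C(U))$. For $e=(\xi,\nu)\in\mathcal E$, put
$$\|e\|=|\xi|+\|\nu\|,\qquad |e|_w^2=|\xi|^2+\sum_{k\ge1}2^{-k}\langle\nu,\varphi_k\rangle^2.\tag{1}$$
The word *weak* refers to $|\cdot|_w$, while boundedness and Fréchet derivatives refer to $\|\cdot\|$. On bounded sets, $|\cdot|_w$ induces the weak-star topology. Thus, the balls $\{\|e\|\le q\}$ are weakly compact.

Throughout, $1\le m\le\infty$, and orders of derivatives are finite integers.

**Assumption 2.1.** For $0\le i\le m$, the $i$th derivative with respect to $x$ of $f:T\times\mathbb R^n\times U\to\mathbb R^n$ exists, is measurable in $t$, is continuous in $(x,u)$, and is bounded by an integrable function $\zeta_i(t)$.

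For local results, the bounds are needed only near the reference trajectory, since $f$ may be multiplied by a cutoff function.

Let $Y=C(T,\mathbb R^n)$. The *trajectory map* $F:\mathcal E\to Y$ assigns to $(\xi,\nu)$ the solution of
$$\dot x(t)=\int_U f(t,x(t),u)\,\nu(t)(du),\qquad x(t_1)=\xi.\tag{2}$$

**Definition 2.1.** A map $G$ from $\mathcal E$ to a Banach space is *weakly $C^m$* if it is $C^m$ and, for $0\le i\le m$, the map
$$(e,h_1,\dots,h_i)\mapsto D^iG(e)(h_1,\dots,h_i)$$
is continuous on bounded sets, from the weak topology to the norm topology. Two such maps have the *same variations* at $\bar e$ if their derivatives of all orders $0\le i\le m$ agree there.

Lemma 5.1 shows that $F$ is weakly $C^m$. Now, fix an arbitrary set $\mathcal C\subset Y$ and an arbitrary function $J:Y\to\mathbb R$. Each weakly $C^m$ map $G:\mathcal E\to Y$ defines two problems.

**Optimal Control Problem, OCP($G$).** Minimize $J(G(e))$ over $e\in\mathcal O$, subject to $G(e)\in\mathcal C$.

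**Relaxed Optimal Control Problem, ROCP($G$).** Minimize $J(G(e))$ over $e\in\mathcal R$, subject to $G(e)\in\mathcal C$.

The problem of interest is OC($F$)'s ordinary version, OCP($F$). It includes state constraints. It also includes the *endpoint problem* of Ref. 1, in which
$$J(x)=\phi_0(x(t_1),x(t_2)),\qquad \mathcal C=\{x:\ \phi_i(x(t_1),x(t_2))\le0,\ 1\le i\le\kappa,\ \ \psi(x(t_1),x(t_2))=0\}.\tag{3}$$

An element $e\in\mathcal R$ is *feasible* for $G$ if $G(e)\in\mathcal C$. Local solutions are defined using weak neighborhoods. If ordinary controls converge weakly to an ordinary control $\bar u$, they converge in measure, as the test function $d(u,\bar u(t))$ shows. Thus, strong local minimizers and $L_1$ local minimizers are local solutions.

A feasible $\bar e\in\mathcal R$ is *infimal* for $G$ if some weak neighborhood of it contains no feasible $e\in\mathcal O$ with $J(G(e))<J(G(\bar e))$. Local solutions of OCP($G$) are infimal. So are weak limits of minimizing sequences, when $\mathcal C$ is closed and $J$ is continuous.

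## 3. Necessary Conditions and Infimum Gaps

Assumption 2.1 is in force in this section. The proofs appear in Section 5.

**Theorem 3.1.** Let $\mathcal Z\subset\mathcal R$ be weakly compact (possibly empty), let $q$ be a positive integer, and let $\epsilon$ be a positive, weakly continuous function on $\mathcal E\setminus\mathcal Z$. Then, there exists a weakly $C^m$ map $\tilde F:\mathcal E\to Y$ with the following properties.

(i) For each $e\in\mathcal R\setminus\mathcal Z$, there is an $e'\in\mathcal O$, with the same initial state, such that
$$\tilde F(e)=F(e').\tag{4}$$

(ii) $\tilde F$ and $F$ have the same variations at every point of $\mathcal Z$.

(iii) If $e\notin\mathcal Z$ and $\|e\|\le q$, then
$$\|D^i\tilde F(e)-D^iF(e)\|\le\epsilon(e),\qquad 0\le i\le\min(m,q).\tag{5}$$
If also $e\in\mathcal R$, then $|e'-e|_w\le\epsilon(e)$.

**Remark 3.1.** The smoothness concerns the whole trajectory. For $\dot x=u\in\{0,1\}$, the theorem gives a $C^\infty$ curve $\lambda\mapsto x_\lambda\in Y$, $0\le\lambda\le1$, such that $\dot x_\lambda(t)\in\{0,1\}$ for almost all $t$. It is as close as desired, in any given number of $\lambda$-derivatives, to $\lambda\mapsto\lambda t$. The usual chattering construction gives a family which has corners in $\lambda$ at fixed $t$.

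**Theorem 3.2.** Suppose that $\bar e$ is infimal for $F$. Then, there exists a weakly $C^m$ map $\tilde F$, having the same variations as $F$ at $\bar e$, such that $\bar e$ is a local solution of ROCP($\tilde F$). If $\bar e$ is a global solution of OCP($F$), then it can be made a global solution of ROCP($\tilde F$).

The following statement is immediate.

**Corollary 3.1.** Fix $J$, $\mathcal C$, and $\bar e$. Consider a property of weakly $C^m$ maps $G$ which depends only on their variations at $\bar e$. If it holds whenever $\bar e$ is a local solution of ROCP($G$), then it holds for $F$ whenever $\bar e$ is infimal for $F$. In particular, it holds if $\bar e$ is a local solution of OCP($F$).

The corollary applies to every necessary condition obtained from a theorem on $C^m$ optimization over a convex set. The proof of that theorem need not be examined. Examples are the higher-order conditions of Ref. 15 and the conditions for abnormal problems in Ref. 16. We record the simplest case, which is essentially known (Refs. 5 and 7).

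For the endpoint problem, write $\hat\Phi=(\hat\phi_0,\dots,\hat\phi_\kappa,\hat\psi)$ for the composition of $F$ with the endpoint functions. Let $I_0$ consist of $0$ and the indices of the inequality constraints which are active at $\bar e$.

**Corollary 3.2.** Let $m\ge2$, let the functions in (3) be $C^2$, and let $\bar e$ be infimal for $F$. Suppose that $y\in\mathcal R-\bar e$ satisfies
$$D\hat\phi_i(\bar e)y\le0,\quad i\in I_0,\qquad D\hat\psi(\bar e)y=0.$$
Then, there exists $l=(l_0,\dots,l_\kappa,l_\psi)\ne0$, with $l_i\ge0$ for $i\in I_0$ and $l_i=0$ for the other inequality constraints, such that
$$l^TD\hat\Phi(\bar e)h\ge0,\quad h\in\mathcal R-\bar e,\qquad l^TD^2\hat\Phi(\bar e)(y,y)\ge0.\tag{6}$$

The inequalities (6) are the minimum principle and the accessory condition of Ref. 1, Section 6. Thus, under Assumption 2.1, neither convexity nor normality is needed in Theorems 6.3 and 6.4 of that paper.

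We turn to infimum gaps. A feasible $\bar e\in\mathcal R$ is *approximable* for $G$ if it is a weak limit of feasible elements of $\mathcal O$. If $J$ is continuous and a solution of ROCP($G$) is approximable, the two problems have the same infimum. We call $\bar e$ *isolated* for $G$ if some weak neighborhood of it contains no other feasible element of $\mathcal R$.

**Theorem 3.3.** Let $\bar e\in\mathcal R\setminus\mathcal O$ be feasible for $F$.

(i) Let $\mathcal G$ be the set of weakly $C^m$ maps having the same variations as $F$ at $\bar e$. Then, $\bar e$ is approximable for every $G\in\mathcal G$ if and only if it is isolated for no $G\in\mathcal G$.

(ii) Suppose that $\bar e$ is not approximable for $F$. Then, it has a weak neighborhood $V$ with the following property. For every $q$ and every constant $\epsilon>0$, there is a weakly $C^m$ map $\tilde F$ which satisfies (5) for $\|e\|\le q$ and has no feasible element in $V\cap\mathcal R$.

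By part (i), every test of any order which shows, within this class of maps, that the relaxed constraints have other solutions near $\bar e$ is a test for approximability. There are no other tests based on the variations alone.

**Example 3.1.** Let $T=[0,1]$, $U=\{-1,1\}$, and
$$\dot x_1=u,\qquad \dot x_2=0,\qquad \dot x_3=(x_1-tx_2)^2.$$
Minimize $x_2(1)$, subject to $x_1(0)=x_3(0)=x_3(1)=0$. Feasibility forces $x_1=tx_2$. Ordinary controls therefore allow only $x_2=\pm1$, while relaxed controls allow all $x_2\in[-1,1]$. The control $u\equiv1$ is an ordinary local minimizer, but not a relaxed one. It becomes a relaxed minimizer when the last constraint is replaced by
$$x_3(1)+\exp\big(-(1-x_2(1))^{-2}\big)=0.$$
This changes no variation at the reference control.

**Example 3.2.** Let $h:\mathbb R^4=\mathbb C^2\to\mathbb R^3$ be the Hopf map,
$$h(z_1,z_2)=(|z_1|^2-|z_2|^2,\ 2z_1\bar z_2).$$
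Define $H:\mathbb R^4\times\mathbb R\to\mathbb R^4$ by
$$H(y,w)=\big(w^2-|y|^2,\ h(wy_1,y_2,y_3,y_4)\big).\tag{7}$$
On the box $|y|\le1$, $|w|\le2$, every map sufficiently $C^2$-close to $H$ has a zero. Yet there are maps arbitrarily $C^1$-close to $H$ which have none.

Suppose that the only constraints are $C^2$ endpoint equalities, and that they reduce to $H=0$ on a smooth five-parameter family in $\mathcal R$. Then, Theorem 3.1, with $m\ge2$ and $\mathcal Z=\emptyset$, yields a feasible ordinary control. An estimate on values and first derivatives alone would not.

## 4. An Abstract Approximation Theorem

The differential equation plays no part in the construction of $\tilde F$.

**Theorem 4.1.** Let $Y$ be any Banach space, and let $F:\mathcal E\to Y$ be any weakly $C^m$ map. Then, the conclusions of Theorem 3.1 hold.

By compactness, the maps in Definition 2.1 are bounded and uniformly weakly continuous on bounded sets. Moreover, if weakly $C^m$ maps converge, with each derivative, uniformly on bounded sets, then their limit is weakly $C^m$.

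Call a $C^\infty$ map $R:\mathcal E\to\mathcal E$ *tame* if, for each $i\ge0$, the expression $D^iR(e)(h_1,\dots,h_i)$ is bounded and weak-to-weak continuous on bounded sets of its arguments. Call a sequence of tame maps $Z_N$ *null* if, for each $i\ge0$ and each bounded set of arguments, the elements $D^iZ_N(e)(h_1,\dots,h_i)$ are bounded independently of $N$ and tend to zero in $|\cdot|_w$, uniformly on that set.

**Lemma 4.1.** Let $R$ be tame and $Z_N$ be null. Then, $F\circ R$ is weakly $C^m$, and $F\circ(R+Z_N)\to F\circ R$ uniformly on bounded sets, with each derivative of order at most $m$.

**Proof.** By the chain rule, $D^i(F\circ R)(e)(h_1,\dots,h_i)$ is a finite sum of terms $D^pF(R(e))(k_1,\dots,k_p)$. Here, $p\le i$, and each $k_j$ is a derivative of $R$ at $e$, applied to some of the $h$'s. This proves the first assertion. When $R$ is replaced by $R+Z_N$, all the arguments of $D^pF$ remain in a fixed ball, and their changes tend weakly to zero, uniformly. Uniform weak continuity proves the second assertion. $\square$

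A *step function of level $L$* is a function which is constant on each of the $2^L$ equal subintervals of $T$.

**Lemma 4.2.** There exist ordinary controls $v_1,v_2,\dots$ and linear maps $P_N:\mathcal N\to\mathcal N$ of the form
$$(P_N\nu)(t)=\sum_a\pi_{Na}(\nu)(t)\,\delta_{v_a(t)},\tag{8}$$
with the following properties.

(i) The sum is over a finite set, and the $\pi_{Na}(\nu)$ are step functions. The set and the level depend only on $N$. The values of $\pi_{Na}(\nu)$ are weak-star continuous linear functionals of $\nu$.

(ii) If $\nu\in\mathcal S$, the $\pi_{Na}(\nu)$ are nonnegative and their sum is $1$.

(iii) $\|P_N\|\le1$, and $\sup_{\|\nu\|\le1}|P_N\nu-\nu|_w\to0$.

**Proof.** For each $N$, choose a finite continuous partition of unity $\rho_a$ on $U$, subordinate to balls of radius $1/N$ with centers $w_a$. Let $v_a(t)$ be a measurable choice of a point of $\hat U(t)$ nearest to $w_a$. If $u\in\hat U(t)$ and $\rho_a(u)>0$, then $d(u,v_a(t))\le2/N$. Use disjoint sets of indices $a$ for different $N$.

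Let $A_L$ denote averaging over the intervals of level $L$, and put
$$\pi_{Na}(\nu)=A_L\Big[\int_U\rho_a(u)\,\nu(\cdot)(du)\Big].$$
Properties (i), (ii), and $\|P_N\|\le1$ are clear. For a test function $\varphi$, let $\varphi^a(t)=\varphi(t,v_a(t))$, and let $o_N(t)$ be the modulus of continuity of $\varphi(t,\cdot)$ at $2/N$. Since $A_L$ is self-adjoint,
$$|\langle P_N\nu-\nu,\varphi\rangle|\le\|\nu\|\Big(\int_To_N(t)\,dt+\sum_a\|A_L\varphi^a-\varphi^a\|_{L_1}\Big).$$
The integral tends to zero by dominated convergence. Choose $L=L(N)$ so that the sum is at most $1/N$ for $\varphi=\varphi_1,\dots,\varphi_N$. Then, (iii) follows from (1). $\square$

**Lemma 4.3.** There exist weakly $C^\infty$ functions $\chi_j:\mathcal E\to[0,1]$ and weakly closed sets $K_j$, $j\ge0$, such that $K_j\cap\mathcal Z=\emptyset$ and $\chi_j=0$ off $K_j$. At each point outside $\mathcal Z$, only finitely many $\chi_j$ are nonzero and their sum is $1$.

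**Proof.** The space $(\mathcal E,|\cdot|_w)$ is separable, so that $\mathcal E\setminus\mathcal Z$ is a countable union of open weak balls. Since $|\cdot|_w^2$ is a quadratic form, each such ball is the set where a weakly $C^\infty$ function with values in $[0,1]$ is positive. Sum these functions with sufficiently small positive weights. The result is a weakly $C^\infty$, weakly continuous function $\Delta:\mathcal E\to[0,1]$ whose zero set is $\mathcal Z$.

Take smooth functions $\omega_j:\mathbb R\to[0,1]$, supported in $[2^{-j-1},2^{-j+1}]$, whose sum is $1$ on $(0,1]$. Put
$$\chi_j=\omega_j\circ\Delta,\qquad K_j=\Delta^{-1}([2^{-j-1},2^{-j+1}]).\qquad\square$$

**Proof of Theorem 4.1.** We construct tame maps of the form
$$R_\ell(\xi,\nu)=\Big(\xi,\ \theta(e)\,\nu+\sum_ac_a(e)\,\delta_{v_a}\Big),\qquad e=(\xi,\nu).\tag{9}$$
The function $\theta$ and the coefficients $c_a$ change with $\ell$. At each stage, only finitely many $c_a$ are not identically zero. Each $c_a(e)$ is a step function of a level $L_\ell$ which is independent of $e$ and nondecreasing in $\ell$. The function $\theta$ and the values of the $c_a$ are weakly $C^\infty$ in $e$. Initially, $\theta=1$ and all $c_a=0$, so that $R_0$ is the identity.

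*Step 1. The two operations.* Each operation involves an integer $N$, to be chosen.

Operation A($j$) replaces
$$\theta\ \text{ by }\ \theta-\chi_j,\qquad c_a\ \text{ by }\ c_a+\chi_j\,\pi_{Na}(\nu).$$
It adds to (9) the map
$$Z_N(e)=\big(0,\ \chi_j(e)(P_N\nu-\nu)\big).$$
This sequence is null, by Lemma 4.2 and the Leibniz rule.

Let $r_N$ equal $+1$ on the left half and $-1$ on the right half of every interval of level $N$. For $a<b$, operation B($j,a,b$) uses an $N$ at least equal to the current level. It replaces
$$c_a\ \text{ by }\ c_a+\chi_j\,r_N\,c_ac_b,\qquad c_b\ \text{ by }\ c_b-\chi_j\,r_N\,c_ac_b.\tag{10}$$
It adds to (9) the map
$$Z_N(e)=\sum_Ig_I(e)\,\big(0,\ 1_I\,r_N\,(\delta_{v_a}-\delta_{v_b})\big).$$
Here, $I$ runs over the intervals of the current level, and $g_I$ is the value of $\chi_jc_ac_b$ on $I$. The $g_I$ are weakly $C^\infty$ and independent of $N$. Since $r_N\to0$ weak-star in $L_\infty(T)$, this sequence is also null.

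Both operations preserve the stated form of (9). In both, $Z_N$ vanishes off $K_j$.

*Step 2. Choice of the parameters.* Arrange the operations in a sequence in which each A($j$) occurs exactly once and each B($j,a,b$) occurs infinitely often. Let $\epsilon_j$ be the smaller of $1$ and the minimum of $\epsilon$ on the compact set $K_j\cap\{\|e\|\le q\}$; take $\epsilon_j=1$ if that set is empty. Then, $\epsilon_j>0$.

Suppose that the $\ell$th operation has index $j$. By Lemma 4.1, we can choose $N$ so that $R_\ell=R_{\ell-1}+Z_N$ satisfies
$$\|D^i(F\circ R_\ell-F\circ R_{\ell-1})(e)\|\le2^{-\ell}\epsilon_j,\qquad |R_\ell(e)-R_{\ell-1}(e)|_w\le2^{-\ell}\epsilon_j,\tag{11}$$
for $\|e\|\le q+\ell$ and $0\le i\le\min(m,q+\ell)$.

It follows that $F\circ R_\ell$ converges, with each derivative, uniformly on bounded sets. Its limit $\tilde F$ is weakly $C^m$. Each $R_\ell$ is the identity near $\mathcal Z$, which gives (ii) of Theorem 3.1. The left sides in (11) vanish off $K_j$, and $\epsilon_j\le\epsilon(e)$ when $e\in K_j$ and $\|e\|\le q$. Summation gives (5), and also
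$$|R_\ell(e)-e|_w\le\epsilon(e),\qquad e\notin\mathcal Z,\ \|e\|\le q.\tag{12}$$

*Step 3. The limit control is ordinary.* Fix $e\in\mathcal R\setminus\mathcal Z$. At every stage,
$$\theta\ge0,\qquad c_a\ge0,\qquad \theta+\sum_ac_a=1.\tag{13}$$
Operation A preserves these relations because no $\chi_j$ is subtracted twice. Operation B preserves them because it multiplies $c_a$ and $c_b$ by factors in $[0,2]$ and leaves their sum unchanged.

After finitely many stages, all operations A($j$) with $\chi_j(e)\ne0$ have been performed. From then on, $\theta(e)=0$, and the $c_a(e)$ change only through (10). A coefficient which is zero remains zero, so that only finitely many indices $a$ are involved.

Each increment in (10) is $r_N$ times a step function of level $N$. It is therefore orthogonal in $L_2(T)$ to all earlier values of the coefficients. Since $0\le c_a\le1$, each $c_a(e)$ converges in $L_2(T)$ to a limit $c_a^*$, and the increments tend to zero.

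Choose $j$ with $\chi_j(e)>0$. The increment produced by B($j,a,b$) has norm $\chi_j(e)\|c_ac_b\|_{L_2}$, and this operation occurs infinitely often. Hence,
$$c_a^*c_b^*=0\quad\text{a.e.},\qquad a\ne b.$$
Together with (13), this shows that the $c_a^*$ are the indicator functions of a finite measurable partition of $T$.

Let $u(t)=v_a(t)$ where $c_a^*(t)=1$, and put $e'=(\xi,\delta_u)$. Then, $e'\in\mathcal O$, and the bounded sequence $R_\ell(e)$ tends weakly to $e'$. Weak continuity of $F$ gives (4), and (12) gives the remaining assertion in (iii). $\square$

## 5. Proofs for Section 3

**Lemma 5.1.** Under Assumption 2.1, the trajectory map is weakly $C^m$.

**Proof.** Fix $i\le m$, $e=(\xi,\nu)$, and $h_a=(\xi_a,\nu_a)$, $1\le a\le i$. By the standard theorem on parameter dependence, $F(e+\sum\alpha_ah_a)$ is $C^m$ in $\alpha\in\mathbb R^i$. For $I\subset\{1,\dots,i\}$, let $x_I$ be its mixed derivative at $\alpha=0$ with respect to the $\alpha_a$, $a\in I$.

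The function $x_\emptyset$ solves (2). For $I\ne\emptyset$, differentiation of (2) gives
$$\dot x_I=\int_UQ_I\,\nu(t)(du)+\sum_{a\in I}\int_UQ_{I\setminus\{a\}}\,\nu_a(t)(du).\tag{14}$$
Here, $Q_\emptyset=f(t,x_\emptyset,u)$. For $I\ne\emptyset$, $Q_I$ is a polynomial in the $x_{I'}$, $\emptyset\ne I'\subset I$, which is affine in $x_I$. Its coefficients are derivatives of $f$ at $(t,x_\emptyset(t),u)$. The initial value of $x_I$ is $\xi_a$ if $I=\{a\}$, and is zero if $I$ has more than one element.

This triangular system has a unique solution. For bounded data, Gronwall's inequality shows that its solutions are uniformly bounded and equicontinuous.

Let a bounded sequence of data converge weakly. Along any subsequence for which the solutions converge uniformly, the integrands $Q_I$ converge in $L_1(T,C(U))$, by dominated convergence. We may therefore pass to the limit in the integrated forms of (2) and (14). By uniqueness, the whole sequence of solutions converges to the solution for the limit data.

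Thus, $x_{\{1,\dots,i\}}$, which is multilinear in $(h_1,\dots,h_i)$, has the continuity required in Definition 2.1. By compactness, this continuity is uniform on bounded sets. The directional derivatives are consequently continuous in $e$ in operator norm, so that they are Fréchet derivatives. $\square$

Theorem 3.1 now follows from Theorem 4.1.

**Proof of Theorem 3.2.** Suppose that the defining property of an infimal element holds for $|e-\bar e|_w<2r$. The set
$$V=\{e\in\mathcal R:|e-\bar e|_w<r\}$$
is bounded; choose $q$ so that $\|e\|\le q$ on $V$. Apply Theorem 3.1 with $\mathcal Z=\{\bar e\}$ and $\epsilon=r$.

If $e\in V\setminus\{\bar e\}$, then $\tilde F(e)=F(e')$, where $e'\in\mathcal O$ and $|e'-\bar e|_w<2r$. If $e$ is feasible for $\tilde F$, then $e'$ is feasible for $F$, and so
$$J(\tilde F(e))=J(F(e'))\ge J(F(\bar e))=J(\tilde F(\bar e)).$$
If $\bar e$ is a global solution, the same argument applies to every $e\in\mathcal R\setminus\{\bar e\}$. $\square$

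**Proof of Corollary 3.2.** Theorem 4.1 of Ref. 1 gives the stated multiplier rule, with $V-\bar e$ in place of $\mathcal R-\bar e$, for any $C^2$ problem which $\bar e$ solves on a convex set $V$. Apply it to ROCP($\tilde F$) on the set $V$ just constructed. The derivatives at $\bar e$ are those of $\hat\Phi$. Finally, every element of $\mathcal R-\bar e$ has a positive multiple in $V-\bar e$. $\square$

**Proof of Theorem 3.3.** Since $\bar e\notin\mathcal O$, it cannot be both approximable and isolated for the same map. This proves one implication in (i).

Conversely, suppose that $\bar e$ is not approximable for some $G\in\mathcal G$. Then, there is an $r>0$ such that no $e\in\mathcal O$ with $|e-\bar e|_w<2r$ is feasible for $G$. Choose $V$ and $q$ as above, and apply Theorem 4.1 to $G$ with $\mathcal Z=\{\bar e\}$ and $\epsilon=r$. The resulting map belongs to $\mathcal G$. By (4), it has no feasible element in $V\setminus\{\bar e\}$.

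For (ii), use the same argument with $G=F$ and $\mathcal Z=\emptyset$, increasing $q$ and decreasing $\epsilon$ as required. $\square$

**Verification of Example 3.2.** We use two classical facts: $\pi_3(S^2)$ is infinite cyclic, generated by the Hopf map, and $\pi_4(S^3)$ has order two.

Let $(g,G)$ be $C^2$-close to $H$ on the box, with $g$ scalar. Then, $g$ is strictly convex in $w$, strictly concave in $y$, and positive for $w=\pm2$. The function $\mu(y)=\min_wg(y,w)$ is strictly concave, and it is negative for $|y|=1$. Where $\mu\le0$, the equation $g=0$ has continuous roots $w_-(y)\le w_+(y)$. Put $G_\pm(y)=G(y,w_\pm(y))$. On the unit sphere, $w_\pm$ is close to $\pm1$, so that $G_+$ and $G_-$ represent opposite generators of $\pi_3(S^2)$.

If $\mu\le0$ on the whole unit ball, then $G_+$ must have a zero. Otherwise, $\{\mu\le0\}$ is a shell between the unit sphere and the boundary of a convex body, and $G_+=G_-$ on that boundary. Since the two maps are not homotopic on the unit sphere, one of them has a zero.

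On the other hand, $H$ vanishes only at the origin. On a small sphere, its first component is positive on two polar caps and negative on the band between them. Its homotopy class is therefore the sum of the suspensions of two generators of $\pi_3(S^2)$, one for each hemisphere. This sum is zero.

Consequently, $H$ can be redefined in the ball of radius $\rho/2$ so as to be smooth and free of zeros. Multiply the new map by a smooth positive function, with gradient $O(1/\rho)$, which equals $1$ outside the ball of radius $\rho$ and a sufficiently small constant on the ball of radius $\rho/2$. Since $H$ and $DH$ vanish at the origin, the result is within $O(\rho)$ of $H$ in the $C^1$ norm. $\square$

## 6. Realization by a Differential Equation

Some necessary conditions are proved by working directly with vector fields, as in the theory of singular control. To transfer these, we need a modified problem which is again a control problem.

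In this section, we consider the endpoint problem (3), with $\hat U(t)=U$ and $C^\infty$ endpoint functions $\Phi=(\phi_0,\dots,\phi_\kappa,\psi)$. Let $\bar x$ be a feasible relaxed trajectory, and let $\Gamma\subset\mathbb R^{1+n}$ be its graph. Put $g_u=(1,f(\cdot,\cdot,u))$, and let $\mathcal L$ be the Lie algebra generated by these vector fields.

**Assumption 6.1.** On a neighborhood of $\Gamma$ in $\mathbb R^{1+n}$, all derivatives of $f$ with respect to $(t,x)$ exist and are continuous in $(t,x,u)$. In addition, at least one of the following holds:

(a) $\dim\mathcal L(z)=n+1$ at both endpoints $z$ of $\Gamma$;

(b) every $g_u$ is real analytic on that neighborhood.

A function is *flat* on a set if it vanishes there together with all its derivatives.

**Theorem 6.1.** Let Assumption 6.1 hold. Suppose that no feasible ordinary trajectory in some uniform neighborhood of $\bar x$ has lower cost than $\bar x$. Then, there exist $f^\alpha$ and $\Phi^\alpha$, defined for small $\alpha$ near $\Gamma$ and near $(\bar x(t_1),\bar x(t_2))$, respectively, with the following properties.

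(i) $f^\alpha$ is $C^\infty$ in $(\alpha,t,x)$, with derivatives continuous in $(\alpha,t,x,u)$, and $\Phi^\alpha$ is $C^\infty$ in $\alpha$ and the endpoints. Also, $f^0=f$ and $\Phi^0=\Phi$.

(ii) For every $u\in U$, $f^\alpha(\cdot,\cdot,u)-f(\cdot,\cdot,u)$ is flat on $\Gamma$. Also, $\Phi^\alpha-\Phi$ is flat at $(\bar x(t_1),\bar x(t_2))$.

(iii) For small $\alpha>0$, $\bar x$ is a strong local minimizer of the relaxed problem with data $(f^\alpha,\Phi^\alpha)$.

The state space, the control set, and the number of constraints are unchanged. Since (a) is preserved by flat changes, we obtain the following result.

**Corollary 6.1.** Fix an ordinary process, and consider the $C^\infty$ endpoint problems with control set $U$ for which it is feasible and Assumption 6.1(a) holds. Consider a condition on the Taylor coefficients of the data along the process. It is necessary for strong local optimality among ordinary trajectories if and only if it is necessary for strong local optimality among relaxed trajectories.

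The idea of the proof is to shorten each competing trajectory slightly and to use the time saved for a fixed switching control at which the endpoint map has full rank. The existence of such controls is due to Krener (Ref. 17). Controls which serve all initial states were studied by Sontag (Ref. 18). We need one which also serves all short durations. For $u_1,\dots,u_r\in U$, write
$$W(z,\tau)=\exp(\tau_rg_{u_r})\circ\cdots\circ\exp(\tau_1g_{u_1})(z).$$

**Lemma 6.1.** Let $z_0$ be an endpoint of $\Gamma$. There exist $u_1,\dots,u_r\in U$ and a vector $\lambda$ of positive numbers with sum $1$, with the following property. For all $z$ near $z_0$ and all small $\epsilon>0$, uniformly in $z$, the map $W(z,\cdot)$ has rank $\dim\mathcal L(z)$ at $\tau=\epsilon\lambda$. The same is true if every $g_u$ is replaced by $-g_u$.

**Proof.** There are finitely many fields $X_1,\dots,X_p$ among the $g_u$, and an integer $s$, such that near $z_0$ every element of $\mathcal L$ is a linear combination, with smooth coefficients, of brackets of the $X_a$ of length at most $s$. This is clear in case (a). In case (b), it follows from Frisch's theorem (Ref. 19) that the ring of functions analytic near a compact cube is Noetherian.

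Let $\mathfrak n$ be the free nilpotent Lie algebra of step $s$ on $p$ generators. Choose a basis consisting of brackets and containing the generators. Let $B_1,\dots,B_D$ be the corresponding brackets of the $X_a$, let $|b|$ be the length of $B_b$, and put $B_b^\epsilon=\epsilon^{|b|}B_b$. Then,
$$[\epsilon X_a,B_b^\epsilon]=\sum_cC_{bc}^{a}(\epsilon,z)\,B_c^\epsilon,\qquad C^a_{bc}(\epsilon,z)=C_{bc}^a+O(\epsilon),\tag{15}$$
where the $C^a_{bc}$ are the structure constants of $\mathfrak n$. Indeed, for $|b|<s$, the coefficients are exactly these constants. For $|b|=s$, the constants are zero, and the coefficient of $B_c^\epsilon$ contains the factor $\epsilon^{s+1-|c|}$.

By Krener's theorem, the generators of $\mathfrak n$, viewed as left-invariant fields on its group, admit a composition of flows which has rank $D$ as a function of the durations, at some vector $\lambda$ of positive durations. After a dilation, the entries of $\lambda$ have sum $1$. Use the same sequence of generators to define $W$.

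We have
$$(D_zW)^{-1}\,\partial W/\partial\tau_k=\exp(\tau_1g_{u_1})^*\cdots\exp(\tau_{k-1}g_{u_{k-1}})^*\,g_{u_k},\tag{16}$$
where the star denotes pullback. Also,
$$(d/dt)\exp(tX)^*B=\exp(tX)^*[X,B].$$
By (15), pullback by $\exp(\epsilon\lambda_kX_a)$ therefore acts on the list $(B_b^\epsilon)$ through a matrix function which differs by $O(\epsilon)$ from the corresponding constant matrix for $\mathfrak n$.

Thus, at $\tau=\epsilon\lambda$, the vectors (16), multiplied by $\epsilon$, are obtained from the $B_b^\epsilon(z)$ by an $r\times D$ matrix $M_0+O(\epsilon)$. The matrix $M_0$ is the one which arises in the nilpotent group, so that it has rank $D$. For small $\epsilon$, the vectors (16) consequently have the same span as the $B_b(z)$, namely $\mathcal L(z)$. The proof for $-g_u$ is identical. $\square$

**Proof of Theorem 6.1.** *Step 1. The modified data.* Choose a $C^\infty$ function $\gamma\ge0$ on $\mathbb R^{1+n}$ which vanishes exactly on the closed set $\Gamma$ and is flat there. Put
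$$\beta(t,x)=(t_1+t_2-2t)\,\gamma(t,x).$$
For small $\alpha$, define
$$f^\alpha=\mu\,\hat f,\qquad \hat f=f(t+\alpha\beta(t,x),x,u),\qquad \mu=\frac{1+\alpha\beta_t}{1-\alpha\beta_x\hat f}.\tag{17}$$
Let
$$\epsilon_1(x)=\alpha\beta(t_1,x),\qquad \epsilon_2(x)=-\alpha\beta(t_2,x).$$
For $\alpha>0$, $\epsilon_i(x)$ is positive unless $x=\bar x(t_i)$.

Take $(W,\lambda)$ from Lemma 6.1 at the final point of $\Gamma$. Take $(W^-,\lambda^-)$ from its reversed version at the initial point. Define $\Theta_1$ and $\Theta_2$ by
$$(t_1,\Theta_1(x))=W^-\big((t_1+\epsilon_1(x),x),\ \epsilon_1(x)\lambda^-\big),$$
$$(t_2,\Theta_2(x))=W\big((t_2-\epsilon_2(x),x),\ \epsilon_2(x)\lambda\big),$$
and put
$$\Phi^\alpha(x_1,x_2)=\Phi(\Theta_1(x_1),\Theta_2(x_2)).$$
Properties (i) and (ii) follow from the smoothness and flatness of $\beta$. In particular, $\bar x$ is feasible for the new data, with the same control and cost.

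*Step 2. A change of time.* Let $\alpha>0$ be small, and let $x$ be a relaxed trajectory of $f^\alpha$, uniformly near $\bar x$, with control $\sigma$. Put
$$s(t)=t+\alpha\beta(t,x(t)).$$
By (17), $\mu=1+\alpha\beta_t+\alpha\beta_x\mu\hat f$. Hence,
$$\dot s=\int_U\mu\,d\sigma,\qquad \dot x=\int_U\mu\hat f\,d\sigma.$$
Since $\mu$ is close to $1$, $s$ is an increasing bi-Lipschitz change of time. As a function of $s$, $x$ is a relaxed trajectory of $f$, with control $\mu\sigma/\int\mu\,d\sigma$. It is defined on $[t_1+\epsilon_1,\ t_2-\epsilon_2]$, where $\epsilon_i=\epsilon_i(x(t_i))$.

Extend it at the two ends by the ordinary arcs which define $\Theta_1$ and $\Theta_2$. This gives a relaxed trajectory $\hat x$ of $f$ on $T$, with
$$\Phi(\hat x(t_1),\hat x(t_2))=\Phi^\alpha(x(t_1),x(t_2)),\qquad \|\hat x-x\|_\infty=O(\alpha).\tag{18}$$

*Step 3. Replacement by an ordinary trajectory.* Suppose that $\epsilon_1+\epsilon_2>0$. We claim that $\hat x$ is a uniform limit of ordinary trajectories with exactly the same endpoints. By time reversal, we may assume that $\epsilon_2>0$.

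In case (a), let $M$ be a neighborhood of $\Gamma$. In case (b), Nagano's theorem (Ref. 20) partitions a neighborhood of $\Gamma$ into immersed analytic manifolds whose tangent space at each point $z$ is $\mathcal L(z)$. All the $g_u$ are tangent to these manifolds. By local uniqueness of solutions, the graph of $\hat x$ is a trajectory of the system restricted to one of them. Call it $M$.

Put $z=(t_2-\epsilon_2,\hat x(t_2-\epsilon_2))$. Apply the classical relaxation theorem, with free final point (Ref. 4), to the system on $M$. It gives ordinary trajectories on $[t_1,t_2-\epsilon_2]$ which start at $\hat x(t_1)$ and converge uniformly to $\hat x$. Their final points $z_k$ converge to $z$ in the topology of $M$.

By Lemma 6.1, $W(z,\cdot)$ is a submersion into $M$ at $\epsilon_2\lambda$. The implicit function theorem therefore gives $\tau^k\to\epsilon_2\lambda$ such that
$$W(z_k,\tau^k)=W(z,\epsilon_2\lambda)=(t_2,\hat x(t_2)).$$
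For large $k$, all entries of $\tau^k$ are positive. Appending the corresponding arcs proves the claim.

*Step 4. Optimality.* Suppose that $x$ is feasible for the new data and has lower cost than $\bar x$. Then, its pair of endpoints differs from that of $\bar x$, so that $\epsilon_1+\epsilon_2>0$. By (18) and Step 3, the original problem has a feasible ordinary trajectory with the same lower cost. If $\alpha$ and $\|x-\bar x\|_\infty$ are small, this trajectory lies in the neighborhood specified in the theorem. This contradiction proves (iii). $\square$

The same proof gives a counterpart of Theorem 3.3(ii).

**Theorem 6.2.** Let Assumption 6.1 hold, and suppose that some uniform neighborhood of $\bar x$ contains no feasible ordinary trajectory. Then, there exist data $(f^\alpha,\Phi^\alpha)$ satisfying Theorem 6.1(i), and a fixed uniform neighborhood of $\bar x$ which contains no feasible relaxed trajectory for any small $\alpha>0$.

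**Proof.** Use the preceding construction with $\gamma\equiv1$. Then, $\epsilon_1$ and $\epsilon_2$ are always positive. Steps 2 and 3 would convert any nearby feasible relaxed trajectory into a nearby feasible ordinary trajectory of the original problem. $\square$

We do not know whether Theorem 6.1 holds for $C^\infty$ systems which satisfy neither (a) nor (b). For such systems, and for systems which are only measurable in time, Theorem 3.2 and Corollary 3.1 still apply.

## References

1. GILBERT, E. G., and BERNSTEIN, D. S., *Second-Order Necessary Conditions in Optimal Control: Accessory-Problem Results without Normality Conditions*, Journal of Optimization Theory and Applications, Vol. 41, pp. 75–106, 1983.
2. WARGA, J., *A Second-Order Condition that Strengthens Pontryagin's Maximum Principle*, Journal of Differential Equations, Vol. 28, pp. 284–307, 1978.
3. VINTER, R. B., *The Hamiltonian Inclusion for Nonconvex Velocity Sets*, SIAM Journal on Control and Optimization, Vol. 52, 2014.
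4. WARGA, J., *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
5. WARGA, J., *Second-Order Controllability and Optimization with Ordinary Controls*, SIAM Journal on Control and Optimization, Vol. 23, 1985.
6. WARGA, J., *Higher Order Conditions with and without Lagrange Multipliers*, SIAM Journal on Control and Optimization, Vol. 24, 1986.
7. AVAKOV, E. R., and MAGARIL-IL'YAEV, G. G., *Controllability and Necessary Second-Order Optimality Conditions in Optimal Control Problems*, arXiv:1709.00683, 2017.
8. KAŚKOSZ, B., *Extremality, Controllability, and Abundant Subsets of Generalized Control Systems*, Journal of Optimization Theory and Applications, Vol. 101, 1999.
9. PALLADINO, M., and VINTER, R. B., *Minimizers that Are Not Also Relaxed Minimizers*, SIAM Journal on Control and Optimization, Vol. 52, 2014.
10. PALLADINO, M., and RAMPAZZO, F., *A Geometrically Based Criterion to Avoid Infimum-Gaps in Optimal Control*, arXiv:1909.05385, 2019.
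11. MOTTA, M., PALLADINO, M., and RAMPAZZO, F., *Minimizers that Are Not Impulsive Minimizers and Higher Order Abnormality*, arXiv:2603.11302, 2026; and *Higher-Order Normality and No-Gap Conditions in Impulsive Control with $L^1$-Control Topology*, arXiv:2603.06427, 2026.
12. FRYSZKOWSKI, A., and RZEŻUCHOWSKI, T., *Continuous Version of Filippov–Ważewski Relaxation Theorem*, Journal of Differential Equations, Vol. 94, 1991.
13. IOFFE, A. D., and TIHOMIROV, V. M., *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.
14. GROMOV, M., *Partial Differential Relations*, Springer-Verlag, Berlin, 1986.
15. BERNSTEIN, D. S., *A Systematic Approach to Higher-Order Necessary Conditions in Optimization Theory*, SIAM Journal on Control and Optimization, Vol. 22, 1984.
16. ARUTYUNOV, A. V., *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.
17. KRENER, A. J., *A Generalization of Chow's Theorem and the Bang-Bang Theorem to Nonlinear Control Problems*, SIAM Journal on Control, Vol. 12, pp. 43–52, 1974.
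18. SONTAG, E. D., *Universal Nonsingular Controls*, Systems and Control Letters, Vol. 19, pp. 221–224, 1992.
19. FRISCH, J., *Points de Platitude d'un Morphisme d'Espaces Analytiques Complexes*, Inventiones Mathematicae, Vol. 4, pp. 118–138, 1967.
20. NAGANO, T., *Linear Differential Systems with Singularities and an Application to Transitive Lie Algebras*, Journal of the Mathematical Society of Japan, Vol. 18, pp. 398–404, 1966.
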